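# ON THE NUMBER OF EQUATIONS IN A LEAST SQUARES FORMULATION OF COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kanzow and Petra reformulated the complementarity problem in $n$ variables as an overdetermined system of $2n$ equations. We ask how many equations a formulation needs if its Gauss-Newton steps, computed from Clarke's generalized Jacobian, are to reduce the error superlinearly at every semistable solution with at most $p$ degenerate indices, for every continuously differentiable mapping. For $0\le p\le n-2$, the answer is exactly $n+p$. The lower bound is partly topological and assumes neither semismoothness nor a componentwise structure. The upper bound is attained by an explicit formulation with the same merit function as that of Kanzow and Petra. Its version with $2n$ equations has Jacobians of full rank at every point that is not a solution. The resulting damped Gauss-Newton method needs no regularization, and it converges quadratically to any semistable solution at which it accumulates, provided that the Jacobian of the mapping is locally Lipschitzian.

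**Keywords:** Complementarity problems, overdetermined systems, Gauss-Newton method, semistability, lower bounds, quadratic convergence.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The complementarity problem asks for a vector $x$ with

$$(x,F(x))\in C:=\{(a,b)\in\mathbb R^n\times\mathbb R^n\mid a\ge0,\ b\ge0,\ a^Tb=0\}.\tag{1}$$

See [10] for background and applications. Newton-type methods usually rewrite (1) as a square system, for instance by means of the Fischer-Burmeister function $\phi_{FB}(a,b):=\sqrt{a^2+b^2}-a-b$ from [11]. Kanzow and Petra [13] appended $n$ equations built from $\phi_+(a,b):=a_+b_+$. They applied a Levenberg-Marquardt method to the resulting least squares problem, whose merit function is

$$\Psi(x):=\frac12\sum_{i=1}^n\Big(\lambda^2\phi_{FB}^2(x_i,F_i(x))+(1-\lambda)^2\phi_+^2(x_i,F_i(x))\Big),\qquad\lambda\in(0,1).\tag{2}$$

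Their local theory assumes R-regularity, as does the theory for the square system, and their proof of full rank uses only the first $n$ rows. This suggests a question. Can additional equations weaken the regularity assumption, and if so, how many are needed?

The natural target is semistability [2]. For a solution $x^*$, put

$$\alpha:=\{i\mid x_i^*>0\},\qquad\beta:=\{i\mid x_i^*=F_i(x^*)=0\},\qquad\gamma:=\{i\mid F_i(x^*)>0\}.$$

The indices in $\beta$ are called *degenerate*. The solution is *semistable* if only $d=0$ satisfies

$$(F'(x^*)d)_\alpha=0,\qquad\min\{d_\beta,(F'(x^*)d)_\beta\}=0,\qquad d_\gamma=0.\tag{3}$$

The left-hand sides in (3) approximate $\min\{x^*+d,F(x^*+d)\}$ up to $o(\|d\|)$. Semistability is therefore equivalent to the error bound

$$\|x-x^*\|=O(\|\min\{x,F(x)\}\|)\quad\text{as }x\to x^*.\tag{4}$$

It is weaker than R-regularity. It is also weaker than b-regularity, the condition used for Newton's method with the minimum function [7].

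The equations of [13] do not reach this target. For $F(x)=(x_1+x_2+x_3)(1,1,1)^T$, the solution $x^*=0$ is semistable. At $x=t(2,1,-3)^T$ with $t>0$, all generalized Jacobians used in [13] annihilate $(1,-1,0)^T$. Hence every Levenberg-Marquardt step leaves $x_1-x_2=t$ unchanged.

To pose the question precisely, we admit a large class of formulations.

**Definition 1.1** A *formulation with $m$ equations* is a mapping $\Theta:\mathbb R^{2n}\to\mathbb R^m$ that vanishes exactly on $C$ and is locally Lipschitzian outside $C$. If $x$ does not solve (1), let

$$\mathcal H(x):=\Big\{A\begin{pmatrix}I\\F'(x)\end{pmatrix}\ \Big|\ A\in\partial\Theta(x,F(x))\Big\}.$$

A *Gauss-Newton step* at $x$ is any minimizer $d$ of $\|\Theta(x,F(x))+Hd\|$ for some $H\in\mathcal H(x)$. The formulation is *fast* at a solution $x^*$ if

$$\|x^k+d^k-x^*\|=o(\|x^k-x^*\|)$$

for all sequences of nonsolutions $x^k\to x^*$ and all Gauss-Newton steps $d^k$ at $x^k$.

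Let $m(n,p)$ be the least number of equations in a formulation that is fast at every semistable solution with $|\beta|\le p$, for every continuously differentiable $F$. We prove the following results.

- For $0\le p\le n-2$, we have $m(n,p)=n+p$. Without a restriction on the degeneracy, $2n$ equations suffice and at least $2n-2$ are necessary.
- These upper bounds are attained without changing the merit function (2).
- Our formulation with $2n$ equations has Jacobians of full rank at all nonsolutions, for every $F$. The damped Gauss-Newton method is therefore always well defined, and its accumulation points are stationary for $\Psi$.
- For mixed problems with nonnegative variables and at least two free variables, the count $n+p$ is exact for every possible $p$.

Fast local convergence under semistability is known for other kinds of methods. The closest work is by Daryina, Izmailov and Solodov [5], who identify $\alpha,\beta,\gamma$ and then apply Gauss-Newton steps to the $n+|\beta|$ equations $x_{\beta\cup\gamma}=0$, $F_{\alpha\cup\beta}(x)=0$. Their assumptions are even weaker than semistability. However, their system depends on the solution and is not equivalent to (1), so it is combined with a second method for globalization [6]. The LP-Newton method [8] can handle nonisolated solutions, but solves a linear program in each iteration. For semidefinite programs, the stratified method in [1] uses correction steps with a suitable threshold.

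Our construction borrows from active set identification [9] the idea of comparing the variables with a residual. Adding equations to restore full rank is also the principle of deflation for smooth systems [14]. What is new here is that one fixed system, equivalent to (1), suffices, and that its minimal size can be determined. We know of no earlier lower bound of this kind.

Section 2 introduces the formulations $\Theta_p$ and proves the upper bound. Section 3 treats the algorithm. Section 4 contains the lower bound and the extension to mixed problems, and Section 5 lists what remains open.

We use Euclidean norms and put $t_+:=\max\{0,t\}$. Points and directions in $\mathbb R^{2n}$ are written $z=(a,b)$ and $\xi=(\xi_a,\xi_b)$, and $\operatorname{gph}M:=\{(d,Md)\mid d\in\mathbb R^n\}$. A mapping is $LC^1$ if its Jacobian is locally Lipschitzian. Clarke's generalized Jacobian $\partial G$ of a locally Lipschitzian mapping $G$ is upper semicontinuous and has nonempty, convex, compact values. By the mean value theorem, $G(z')-G(z)=A(z'-z)$ for some $A$ in the convex hull of $\partial G([z,z'])$. These facts are in [4, Section 2.6].

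## 2 Properties of $\Theta_p$

We first merge the two residuals of [13] into one scalar function, in the spirit of [3]. For $a,b\in\mathbb R$, put

$$\kappa(a,b):=\sqrt{\lambda^2+\tfrac14(1-\lambda)^2\big(a+b+\sqrt{a^2+b^2}\big)^2},\qquad\omega:=\lambda(\phi_{FB})_+-\kappa\,(-\phi_{FB})_+.$$

**Lemma 2.1** *The following statements hold.*

*(a) The function $\omega$ is strongly semismooth, and $\omega^2=\lambda^2\phi_{FB}^2+(1-\lambda)^2\phi_+^2$ is continuously differentiable.*

*(b) Every $(\mu,\nu)\in\partial\omega(a,b)$ satisfies $\mu+\nu<0$. Moreover, $\mu=0$ if $a>0=b$, and $\nu=0$ if $a=0<b$.*

**Proof.** (a) The function $\omega$ is a composition of strongly semismooth functions, hence strongly semismooth [10, Section 7.4]. The function $\phi_{FB}$ is negative exactly on the open positive quadrant, where

$$ab=-\tfrac12\phi_{FB}(a,b)\big(a+b+\sqrt{a^2+b^2}\big).$$

This gives the formula for $\omega^2$. Its continuous differentiability is [13, Lemma 2.6 (a)].

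(b) Outside the closed positive quadrant, $\nabla\omega=\lambda\nabla\phi_{FB}$. In its interior, $\nabla\omega=\kappa\nabla\phi_{FB}+\phi_{FB}\nabla\kappa$, where $\kappa\ge\lambda$, $\phi_{FB}<0$ and $\nabla\kappa\ge0$. The partial derivatives of $\phi_{FB}$ sum to at most $\sqrt2-2$, so those of $\omega$ sum to at most $\lambda(\sqrt2-2)$ in both regions.

By [4, Theorem 2.5.1], $\partial\omega$ is the convex hull of limits of these gradients. This proves $\mu+\nu<0$. On approaching a point with $a>0=b$, both $\phi_{FB}$ and its first partial derivative tend to zero, so $\mu=0$ there. The other case is symmetric. □

Let $G(z):=(\omega(a_i,b_i))_{i=1}^n$ and $\rho(z):=\|G(z)\|$. Then $\rho$ is locally Lipschitzian, vanishes exactly on $C$, and is continuously differentiable outside $C$. Each $J\in\partial G(z)$ has the form

$$(J\xi)_i=\mu_i\xi_{a,i}+\nu_i\xi_{b,i},\qquad(\mu_i,\nu_i)\in\partial\omega(a_i,b_i).\tag{5}$$

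We have $|\phi_{FB}(a,b)|\ge(2-\sqrt2)|\min\{a,b\}|$ by [15]. At a semistable solution, (4) therefore gives

$$\|x-x^*\|=O\big(\rho(x,F(x))\big).\tag{6}$$

Now fix $0\le p\le n$ and a matrix $V\in\mathbb R^{p\times n}$ in which any $p$ columns are linearly independent, for example $V_{ji}=i^{\,j-1}$. For $p=n$, we take $V=I$. For $z\notin C$, define

$$s(z):=\frac{a-b}{\rho(z)},\qquad g(z):=V\arctan s(z),\qquad\Theta_p(z):=\frac1{\sqrt{1+\|g(z)\|^2}}\begin{pmatrix}G(z)\\\rho(z)g(z)\end{pmatrix},\tag{7}$$

where $\arctan$ acts componentwise. Put $\Theta_p:=0$ on $C$. Since $\|\Theta_p\|=\rho$, this is a formulation with $n+p$ equations, and

$$\tfrac12\|\Theta_p(x,F(x))\|^2=\Psi(x).$$

The new rows act through the weights $D(z):=\operatorname{diag}\{1/(1+s_i(z)^2)\}$. We omit the argument $z$ where it is clear.

**Lemma 2.2** *There are constants $c_1,c_2>0$, depending only on $V$, with the following property. For all $z\notin C$ and $A\in\partial\Theta_p(z)$, there is a matrix $J\in\partial G(z)$ such that, for all $\xi\in\mathbb R^{2n}$,*

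$$c_1\|A\xi\|\le\|J\xi\|+\|VD(\xi_a-\xi_b)\|\le c_2\|A\xi\|.$$

**Proof.** Write $u=(u_0,\bar u):=(1,g)/\sqrt{1+\|g\|^2}$, so that $\Theta_p=(u_0G,\rho\bar u)$. The functions $u$ and $\rho$ are continuously differentiable near $z$, and $u_0>0$. Hence there is a matrix $J\in\partial G(z)$ with

$$A\xi=\begin{pmatrix}u_0J\xi+(u_0'\xi)G\\(\rho'\xi)\bar u+\rho\,\bar u'\xi\end{pmatrix},\qquad\rho'\xi=\frac{G^TJ\xi}{\rho}.\tag{8}$$

The mixed terms in $\|A\xi\|^2$ sum to $2\rho(\rho'\xi)\,u^Tu'\xi$, which vanishes because $\|u\|\equiv1$. Thus

$$\|A\xi\|^2=u_0^2\|J\xi\|^2+\|\bar u\|^2(\rho'\xi)^2+\rho^2\|u'\xi\|^2.$$

From $\|u'\xi\|^2=u_0^2\|g'\xi\|^2-u_0^4(g^Tg'\xi)^2$, we obtain

$$u_0^2\|g'\xi\|\le\|u'\xi\|\le\|g'\xi\|.\tag{9}$$

Since $g$ is bounded, $u_0$ is bounded away from zero. Also, $|\rho'\xi|\le\|J\xi\|$. Consequently, $\|A\xi\|$ is comparable to $\|J\xi\|+\|\rho g'\xi\|$, with constants depending only on $V$. Finally,

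$$\rho\,g'\xi=VD(\xi_a-\xi_b)-(\rho'\xi)\,VDs,\tag{10}$$

and the entries of $Ds$ lie in $[-\frac12,\frac12]$. The assertion follows. □

In particular, $\partial\Theta_p$ is bounded on bounded subsets of $\mathbb R^{2n}\setminus C$. Next we show that the division by $\rho$ in (7) preserves the approximation property on which Newton's method relies.

**Lemma 2.3** *Let $z^*\in C$. For $z\to z^*$, $z\notin C$ and $A\in\partial\Theta_p(z)$, we have*

$$\|A(z-z^*)-\Theta_p(z)\|=O(\|z-z^*\|^2).$$

**Proof.** Put $\xi:=z-z^*$ and take $J$ from (8). Strong semismoothness of $G$ gives $J\xi-G=O(\|\xi\|^2)$. Therefore

$$\rho'\xi-\rho=G^T(J\xi-G)/\rho=O(\|\xi\|^2).$$

In view of (8) and (9), it remains to show that $\rho g'\xi=O(\|\xi\|^2)$. Since $\xi_a-\xi_b=\rho s-(a^*-b^*)$, equation (10) becomes

$$\rho\,g'\xi=-VD(a^*-b^*)-(\rho'\xi-\rho)VDs.$$

The last term has the required order. So does the first, because $D_{ii}\le\rho^2/(a_i-b_i)^2=O(\|\xi\|^2)$ whenever $a_i^*\ne b_i^*$. □

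We now turn to the rank of the matrices in $\mathcal H(x)$.

**Theorem 2.4** *Consider the formulation $\Theta_p$.*

*(a) If $p=n$ and $x$ is not a solution, then every $H\in\mathcal H(x)$ has rank $n$.*

*(b) Let $x^*$ be a semistable solution with $|\beta|\le p$. Then there is a constant $c>0$ such that $\|Hd\|\ge c\|d\|$ for all $x\ne x^*$ near $x^*$, all $H\in\mathcal H(x)$ and all $d\in\mathbb R^n$.*

**Proof.** (a) Let $Hd=0$ and $\xi:=(d,F'(x)d)$. Since $VD$ is nonsingular, Lemma 2.2 gives $\xi_a=\xi_b$ and $J\xi=0$. By (5), we have $(\mu_i+\nu_i)d_i=0$ for all $i$. Lemma 2.1 (b) yields $d=0$.

(b) Suppose the statement is false. Then there are nonsolutions $x^k\to x^*$, matrices $H_k\in\mathcal H(x^k)$ and unit vectors $d^k$ with $H_kd^k\to0$. Let $J_k$ and $D_k$ be the corresponding matrices from Lemma 2.2. On a subsequence,

$$d^k\to d,\qquad J_k\to J_*\in\partial G(x^*,F(x^*)),\qquad D_k\to D_*.$$

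With $e:=F'(x^*)d$, Lemma 2.2 implies

$$\mu_id_i+\nu_ie_i=0\quad(i=1,\dots,n),\qquad VD_*(d-e)=0,\tag{11}$$

where $(\mu_i,\nu_i)\in\partial\omega(x_i^*,F_i(x^*))$.

For $i\notin\beta$, we have $|s_i(x^k,F(x^k))|\to\infty$, so $(D_*)_{ii}=0$. For $i\in\beta$, we have $|x_i^k-F_i(x^k)|=O(\|x^k-x^*\|)$. By (6), $s_i$ then stays bounded, so $(D_*)_{ii}>0$.

The columns of $V$ indexed by $\beta$ are linearly independent. Hence (11) gives $d_\beta=e_\beta$. The first part of (11) and Lemma 2.1 (b) now yield $d_\beta=e_\beta=0$, $e_\alpha=0$ and $d_\gamma=0$. Thus the unit vector $d$ solves (3), a contradiction. □

**Theorem 2.5** *The formulation $\Theta_p$ is fast at every semistable solution $x^*$ with $|\beta|\le p$. If $F$ is $LC^1$, its Gauss-Newton steps near $x^*$ satisfy $\|x+d-x^*\|=O(\|x-x^*\|^2)$.*

**Proof.** Put $z:=(x,F(x))$ and $z^*:=(x^*,F(x^*))$. For $x\ne x^*$ near $x^*$, Theorem 2.4 (b) gives

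$$x+d-x^*=(H^TH)^{-1}H^T\big(H(x-x^*)-\Theta_p(z)\big),\qquad\|(H^TH)^{-1}H^T\|\le1/c.$$

If $H$ arises from $A\in\partial\Theta_p(z)$, then

$$\|H(x-x^*)-\Theta_p(z)\|\le\|A(z-z^*)-\Theta_p(z)\|+\|A\|\,\|F(x)-F(x^*)-F'(x)(x-x^*)\|.$$

Both claims follow from Lemma 2.3 and the boundedness of $A$. □

## 3 Algorithm and Convergence

In this section we use $\Theta_n$, which has as many equations as the formulation in [13]. By Theorem 2.4 (a), the Levenberg-Marquardt parameter in the method of [13] can be omitted.

**Algorithm 3.1** (Damped Gauss-Newton Method)

(S.0) Fix $\eta\in(0,1)$, $\sigma\in(0,\frac12)$ and $x^0\in\mathbb R^n$. Put $k:=0$.

(S.1) Terminate if $\nabla\Psi(x^k)=0$.

(S.2) Select $H_k\in\mathcal H(x^k)$, and let $d^k$ minimize $\|\Theta_n(x^k,F(x^k))+H_kd\|$.

(S.3) Let $t_k$ be the largest $t\in\{1,\eta,\eta^2,\dots\}$ with

$$\Psi(x^k+td^k)\le\Psi(x^k)+\sigma t\,\nabla\Psi(x^k)^Td^k.\tag{12}$$

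Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to (S.1).

By (8) and (10), each of the two blocks of $H_k$ is a diagonal matrix plus a row scaling of $F'(x^k)$, up to a common correction of rank at most two. Equation (8) also gives $H_k^T\Theta_n(x^k,F(x^k))=\nabla\Psi(x^k)$. The next two proofs follow the usual pattern, cf. [13, Section 3]. In statements about accumulation points, we suppose that the algorithm does not terminate.

**Theorem 3.2** *For every continuously differentiable $F$, all steps of Algorithm 3.1 can be carried out, and each accumulation point of $\{x^k\}$ is stationary for $\Psi$.*

**Proof.** A nonstationary point is not a solution. By Theorem 2.4 (a), the vector $d^k=-(H_k^TH_k)^{-1}\nabla\Psi(x^k)$ exists and is a descent direction. Hence the line search terminates.

Suppose that a subsequence converges to a point $x^*$ with $\nabla\Psi(x^*)\ne0$. On a further subsequence, $H_k\to H_*\in\mathcal H(x^*)$, and $H_*$ has rank $n$. Thus $d^k\to d^*$ with $\nabla\Psi(x^*)^Td^*<0$. Since $\nabla\Psi$ is continuous, there is a number $\bar t\in(0,1)$ such that (12) holds for all $t\in(0,\bar t\,]$ and all large $k$ in this subsequence. For these $k$, we have $t_k\ge\eta\bar t$. The nonincreasing sequence $\{\Psi(x^k)\}$ therefore drops by a fixed positive amount infinitely often, contradicting $\Psi\ge0$. □

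Since the merit function is unchanged, [13, Theorem 2.7] applies. A stationary point at which $F'$ is a $P_0$-matrix solves (1), and the iterates are bounded if the problem is monotone and strictly feasible.

**Theorem 3.3** *Suppose that a semistable solution $x^*$ is an accumulation point of $\{x^k\}$. Then the following statements hold.*

*(a) The whole sequence converges to $x^*$, and $t_k=1$ for all large $k$.*

*(b) The convergence is Q-superlinear, and Q-quadratic if $F$ is $LC^1$.*

**Proof.** Let $d$ be a Gauss-Newton step at a point $x\ne x^*$ near $x^*$. The Lipschitz continuity of $\rho$, Theorem 2.5 and (6) give

$$\Psi(x+d)=O(\|x+d-x^*\|^2)=o(\Psi(x)).$$

The vector $-Hd$ is the orthogonal projection of $\Theta_n(x,F(x))$ onto the range of $H$. Hence $\nabla\Psi(x)^Td=-\|Hd\|^2\ge-2\Psi(x)$. Since $\sigma<\frac12$, there is a ball around $x^*$ in which the full step is accepted and at least halves the distance to $x^*$. Some iterate enters this ball, which proves (a). Statement (b) follows from Theorem 2.5. □

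## 4 Lower Bound and Extension to Mixed Complementarity Problems

### 4.1 The Lower Bound

The proof considers a small sphere of dimension $n+p-2$ that can be contracted without meeting $C$. We show that fast convergence forces $\Theta/\|\Theta\|$ to be locally injective on this sphere. With fewer than $n+p$ equations, these two properties are incompatible.

Let $1\le p\le n-2$. Fix $\alpha:=\{1,\dots,n-p\}$ and $\beta:=\{n-p+1,\dots,n\}$. Put $\ell(z):=\sum_{i\in\beta}(a_i+b_i)$ and

$$W:=\{(a,0)\mid a_\beta=0\},\qquad S:=\{(a,0)\in W\mid a_\alpha>0\},\qquad E:=\{z\mid a_\alpha=0,\ \ell(z)=0\}.$$

Then $S\subset C$, the hyperplane $\ker\ell$ is the orthogonal sum of $W$ and $E$, and $\dim E=n+p-1$. Define

$$\mathcal M:=\{M\in\mathbb R^{n\times n}\mid\operatorname{gph}M\subset\ker\ell,\ \operatorname{gph}M\cap W=\{0\}\}.$$

**Lemma 4.1** *(a) If $(x^*,F(x^*))\in S$ and $F'(x^*)\in\mathcal M$, then $x^*$ is a semistable solution with $p$ degenerate indices.*

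*(b) Let $\mathcal P$ be a compact set of pairs of vectors in $\ker\ell$. Assume that in each pair the two $W$-components are linearly independent, and so are the two $E$-components. Then there is a compact set $K\subset\mathcal M$ such that every pair in $\mathcal P$ lies in the graph of some $M\in K$.*

**Proof.** (a) Let $d$ solve (3), and put $e:=F'(x^*)d$. The entries of $d_\beta$ and $e_\beta$ are nonnegative and sum to zero, so they vanish. Together with $e_\alpha=0$, this gives $(d,e)\in W$. Hence $d=0$.

(b) Let $N:=\{(0,b)\mid b\in\mathbb R^n\}\cap\ker\ell$. The span $\Lambda$ of a pair in $\mathcal P$ meets $W$ only in $0$, because the $E$-components are independent. It meets $N$ only in $0$, because the $W$-components are independent.

Both $W$ and $N$ have dimension at most $n-1$. As long as $\dim\Lambda<n$, the spaces $\Lambda+W$ and $\Lambda+N$ are proper subspaces of $\ker\ell$. We may then enlarge $\Lambda$ by a vector of $\ker\ell$ outside their union, and both intersections remain trivial. We arrive at an $n$-dimensional subspace, which is the graph of some $M\in\mathcal M$.

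For a nearby pair in $\ker\ell$, let $P,R\in\mathbb R^{n\times2}$ contain its $a$-parts and $b$-parts, respectively. The graph of

$$M+(R-MP)(P^TP)^{-1}P^T$$

contains this pair. It lies in the sum of $\operatorname{gph}M$ and the span of the pair, hence in $\ker\ell$. The matrix depends continuously on the pair and equals $M$ at the original one. It therefore belongs to $\mathcal M$ on a compact neighborhood of the original pair. Finitely many such neighborhoods cover $\mathcal P$, and we take $K$ to be the union of their images. □

The next result is the core of the argument. It concerns linear problems $F(x)=M(x-x^*)$. For these, $d$ is a Gauss-Newton step at $x$ exactly when $\xi=-(d,Md)$ solves

$$\min\ \|\Theta(z)-A\xi\|\quad\text{subject to}\quad\xi\in\operatorname{gph}M\tag{13}$$

for $z=(x,F(x))$ and some $A\in\partial\Theta(z)$.

**Proposition 4.2** *There is a compact set $K\subset\mathcal M$, depending only on $n$ and $p$, with the following property. Let $\Theta$ be a formulation with $m<n+p$ equations, let $\bar z\in S$, and let $\delta>0$. Then there are $z^*\in S$, $M\in K$, $z\notin C$ and $A\in\partial\Theta(z)$ with*

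$$\|z^*-\bar z\|<\delta,\qquad\|z-z^*\|<\delta,\qquad z-z^*\in\operatorname{gph}M,$$

*for which some solution $\xi$ of (13) satisfies*

$$\|z-\xi-z^*\|>\tfrac14\|z-z^*\|.\tag{14}$$

**Proof.** Since $n-p\ge2$, we can fix orthonormal vectors $w^1,w^2\in W$. Let $\Sigma$ be the unit sphere of $E$, put $r:=\sqrt2/4$, and define

$$B_j(y):=\{\xi\in\ker\ell\mid\|\xi-y-w^j\|\le r\}\qquad(y\in\Sigma,\ j=1,2).$$

Let $\mathcal P$ be the compact set of all pairs

$$(y+w^j,\ \xi+v)\quad\text{with}\quad y,v\in\Sigma,\quad y^Tv=0,\quad\{i,j\}=\{1,2\},\quad\xi\in B_i(y).$$

The first vector of such a pair has nonzero components in $E$ and $W$ and is orthogonal to $v$ and $w^i$. The second has inner product at least $1-r>0$ with each of $v$ and $w^i$. Hence Lemma 4.1 (b) applies, and we take $K$ from there.

Suppose that the conclusion fails for some $\Theta$, $\bar z$ and $\delta$. Choose $\tau\in(0,\delta/2)$ such that $\bar z-\tau w^j\in S$ for $j=1,2$.

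*Step 1: The sphere $\bar z+\tau\Sigma$ is contractible in $\mathbb R^{2n}\setminus C$.* Suppose that $y\in E$ and $\bar z+\tau y=(a,b)\in C$. Then $a_\alpha>0$ gives $b_\alpha=0$, and $\ell(a,b)=0$ gives $a_\beta=b_\beta=0$. Thus $y=0$, so the sphere misses $C$.

Now choose a vector $\hat y$ with zero $a$-part and $\ell(\hat y)<0$. For $y\in\Sigma$ and $0<t\le1$, the function $\ell$ is negative at $\bar z+\tau((1-t)y+t\hat y)$. These points therefore miss $C$ as well, and they define the contraction.

*Step 2: For $y\in\Sigma$, $z=\bar z+\tau y$ and $A\in\partial\Theta(z)$, we have*

$$Av\notin\mathbb R\,\Theta(z)\quad\text{for all }v\in\Sigma\text{ with }v^Ty=0.\tag{15}$$

Assume that some $v$ violates (15). Then either $Av=0$ or, after replacing $v$ by $-v$ if necessary, $\Theta(z)=t\tau Av$ with $t>0$. Put $\theta:=1$ in the first case and $\theta:=t/(1+t)$ in the second. In both cases, the function $Q(\xi):=\|\Theta(z)-\tau A\xi\|$ satisfies

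$$Q\big(\theta(\xi+v)\big)=\theta\,Q(\xi)\le Q(\xi)\quad\text{for all }\xi.\tag{16}$$

Let $\xi^0$ minimize $Q$ on $B_1(y)\cup B_2(y)$. By symmetry, we may assume that $\xi^0\in B_1(y)$. Choose $M\in K$ whose graph contains $y+w^2$ and $\xi^0+v$, and put $z^*:=\bar z-\tau w^2$. Then $z-z^*=\tau(y+w^2)$ lies in $\operatorname{gph}M$ and has norm $\sqrt2\,\tau<\delta$.

By our supposition, (14) fails for every solution of (13). After division by $\tau$, this says that all minimizers of $Q$ on $\operatorname{gph}M$ belong to $B_2(y)$. In particular, the minimal value is at least $Q(\xi^0)$. By (16), the vector $\xi':=\theta(\xi^0+v)\in\operatorname{gph}M$ is then a minimizer, so $\xi'\in B_2(y)$. This gives

$$1-r\le(w^2)^T\xi'=\theta\,(w^2)^T\xi^0\le r,$$

which is impossible since $r<\frac12$.

*Step 3: We have $m=n+p-1$.* By (15) and $\Theta(z)\ne0$, the linear mapping $(v,t)\mapsto Av+t\Theta(z)$ is injective on $(E\cap y^\perp)\times\mathbb R$. Thus $m\ge\dim E=n+p-1$.

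*Step 4: The case $m=n+p-1$ is impossible.* By Step 1, the mapping

$$f(y):=\frac{\Theta(\bar z+\tau y)}{\|\Theta(\bar z+\tau y)\|}$$

from $\Sigma$ to the unit sphere of $\mathbb R^m$ is continuous and homotopic to a constant. Both spheres have dimension $n+p-2\ge2$.

We claim that $f$ is locally injective. Otherwise, there are points $y^k\ne\tilde y^k$ in $\Sigma$, both converging to some $y$, with $f(y^k)=f(\tilde y^k)$. Let $z^k,\tilde z^k,z$ be the corresponding points of $\bar z+\tau\Sigma$. For large $k$, the mean value theorem gives

$$A_k(\tilde z^k-z^k)=\Theta(\tilde z^k)-\Theta(z^k)\in\mathbb R\,\Theta(z^k)$$

with $A_k\in\operatorname{conv}\partial\Theta([z^k,\tilde z^k])$. On a subsequence, $A_k\to A\in\partial\Theta(z)$, and $(\tilde y^k-y^k)/\|\tilde y^k-y^k\|$ converges to some $v\in\Sigma$ with $v^Ty=0$. Since $\Theta(z)\ne0$, we obtain $Av\in\mathbb R\,\Theta(z)$, contrary to (15).

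By invariance of domain, $f$ is a local homeomorphism. As $\Sigma$ is compact and the target is connected, $f$ is a covering map. As $\Sigma$ is connected and the target is simply connected, $f$ is a homeomorphism. But a homeomorphism between spheres has degree $\pm1$ and is not homotopic to a constant. See [12] for these facts. □

Thus, with fewer than $n+p$ equations, there is no uniform region of fast convergence even for a compact family of semistable linear problems. We now combine such problems into a single nonlinear one.

**Theorem 4.3** *For $0\le p\le n-2$, we have $m(n,p)=n+p$. For $n\ge2$ and $p\in\{n-1,n\}$, we have $2n-2\le m(n,p)\le n+p$.*

**Proof.** Theorem 2.5 gives the upper bounds. If $m<n$, the set of Gauss-Newton steps at every nonsolution is unbounded, so $m(n,0)=n$. Since $m(n,p)$ is nondecreasing in $p$, it remains to prove the lower bound for $1\le p\le n-2$.

Let $\Theta$ have fewer than $n+p$ equations, and take $K$ from Proposition 4.2. For $k\ge1$, let $U_k$ be the set of all $z^*\in S$ for which there are $M\in K$, $z\notin C$, $A\in\partial\Theta(z)$ and a solution $\xi$ of (13) satisfying (14) and

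$$\|z-z^*\|<\frac1k,\qquad\operatorname{dist}(z-z^*,\operatorname{gph}M)<\frac1k\|z-z^*\|.\tag{17}$$

The point $z^*$ occurs only in strict inequalities, so $U_k$ is open in $S$. By Proposition 4.2, it is dense. Since $S$ is open in $W$, Baire's theorem provides a point $z^*=(x^*,0)$ that belongs to every $U_k$.

Let $M_k$, $z^k=(x^k,b^k)$, $A_k$ and $\xi^k$ be the corresponding data, and put $r_k:=\|x^k-x^*\|$. Since $K$ is bounded, (17) implies $\|z^k-z^*\|=O(r_k)$ and

$$b^k=M_k(x^k-x^*)+o(r_k).\tag{18}$$

In particular, $r_k>0$ for large $k$. Passing to a subsequence, we may assume that $M_k\to M\in K$ and $0<r_{k+1}\le r_k/4$.

Choose a smooth function $\chi:\mathbb R^n\to\mathbb R$ that equals one near the origin and vanishes outside the ball of radius $\frac12$. Define

$$F(x):=M(x-x^*)+\sum_k\chi\Big(\frac{x-x^k}{r_k}\Big)\Big(b^k-M(x^k-x^*)+(M_k-M)(x-x^k)\Big).$$

The $k$th term is supported in the shell $r_k/2\le\|x-x^*\|\le3r_k/2$, and these shells are disjoint. By (18), this term is uniformly $o(r_k)$, and its Jacobian is uniformly $o(1)$. Hence $F$ is continuously differentiable, with

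$$F(x^*)=0,\qquad F'(x^*)=M,\qquad F(x^k)=b^k,\qquad F'(x^k)=M_k.$$

By Lemma 4.1 (a), $x^*$ is a semistable solution with $p$ degenerate indices.

Write $\xi^k=-(d^k,M_kd^k)$. Then $d^k$ is a Gauss-Newton step at $x^k$. If $\Theta$ were fast at $x^*$, then (18) would give

$$z^k-\xi^k-z^*=\big(x^k+d^k-x^*,\ M_k(x^k+d^k-x^*)\big)+o(r_k)=o(r_k).$$

This contradicts (14). □

Only Step 4 of Proposition 4.2 uses the regularity of $\Theta$ or any property of Clarke's Jacobian. Suppose that $\partial\Theta(z)$ in Definition 1.1 is replaced by an arbitrary nonempty set of matrices depending only on $z$, such as the B-subdifferential. For $1\le p\le n-2$, the same proof then shows that at least $n+p-1$ equations are necessary. A special choice of the generalized Jacobian can therefore save at most one equation.

### 4.2 Extension to Mixed Complementarity Problems

Let the variables indexed by $I_f\subset\{1,\dots,n\}$ be free, and let the others be nonnegative. For $i\in I_f$, the conditions on $(a_i,b_i)$ in (1) are replaced by $b_i=0$. The free indices are counted in $\alpha$ and never in $\beta$. With these conventions, (3) and Definition 1.1 apply as before.

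**Theorem 4.4** *Let $|I_f|\ge2$ and $0\le p\le n-|I_f|$. Then $n+p$ is the least number of equations in a formulation of the mixed problem that is fast at every semistable solution with $|\beta|\le p$, for every continuously differentiable $F$.*

**Proof.** For the upper bound, put $G_i(z):=-\sqrt{\lambda^2+(1-\lambda)^2}\,b_i$ for $i\in I_f$. Then (5) holds with $\mu_i=0>\nu_i$ for these indices. The bound (6) follows as before, with $F_i(x)$ in place of the minimum in (4) for $i\in I_f$. Choose $V$ with zero columns for $I_f$ and with any $p$ of the remaining columns linearly independent. The free indices then drop out of the second equation in (11). The proofs of Lemmas 2.2 and 2.3, Theorem 2.4 (b) and Theorem 2.5 are otherwise unchanged.

For the lower bound, the case $p=0$ is again immediate. For $p\ge1$, number the variables so that $I_f\subset\{1,\dots,n-p\}$. The old and the new set $C$ coincide where $a_\alpha>0$, and the conditions (3) coincide at points of $S$. The argument in Section 4.1 uses only such points, so it applies to the mixed problem. □

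In this setting, covering all semistable solutions takes exactly one additional equation for each nonnegative variable. This is the number of gap terms that Kanzow and Petra append in [13, Section 4.1].

## 5 Conclusions

Additional equations allow the regularity assumption of a least squares method to be weakened to semistability, while the merit function stays the same. The price is one equation for each degenerate index to be covered. For at most $n-2$ degenerate indices, no formulation in the sense of Definition 1.1 does better.

For the standard problem with $p\in\{n-1,n\}$, our bounds differ by at most two, and we have not determined the exact value. The mapping constructed in Theorem 4.3 is nonmonotone and in general not $LC^1$, so that theorem makes no claim about these narrower classes. Finally, our results are theoretical, and the numerical behavior of Algorithm 3.1 has not been tested.
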